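# The Lagrange–SQP–Newton Method for Phase Field Control with Bounded Controls, Started Far from a Solution

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Lagrange–SQP–Newton method for the distributed control of Caginalp's phase field equation is known to converge locally. This paper asks what it does, with full steps and no merit function, from an arbitrary starting point. We assume a cubic nonlinearity, bounded admissible controls, and a bounded initial guess for the phase function. Then the iterates and multipliers enter a fixed bounded set within $O((\log R)^2)$ steps, where $R$ is the size of the starting point. If the final time is small or the Tikhonov parameter is large, the unmodified method converges from every such starting point to the unique solution, ultimately quadratically. For other data, with subproblems solved globally, it may converge from no starting point.

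For arbitrary final time and Tikhonov parameter, including zero, only finitely many directions need damping. We add to the subproblem a fixed cubic penalty on finitely many linear functionals of the control step and require descent in the subproblem. Then every accumulation point is stationary, and the whole sequence converges quadratically if one accumulation point satisfies a second order sufficient condition.

**Key words** Lagrange–SQP–Newton method, global convergence, phase field equation, control constraints, maximum principle, cubic regularization.

**AMS subject classifications** 49M37, 49M15, 49K20

## 1 Introduction

We study the Lagrange–SQP–Newton method far from a solution of a control problem for solidification. The temperature $u$ and the phase function $\varphi$ obey Caginalp's system [5],

$$u_t+\tfrac{\ell}{2}\varphi_t=\kappa\Delta u+f,\qquad \tau\varphi_t=\xi^2\Delta\varphi+g(\varphi)+2u\qquad\text{in }Q=\Omega\times(0,T),\tag{1.1}$$

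$$\partial_nu=\partial_n\varphi=0\ \text{ on }\partial\Omega\times(0,T),\qquad u(0)=u_I,\quad\varphi(0)=\varphi_I,\tag{1.2}$$

where $g(z)=az+bz^2-cz^3$. The heat source $f$ is chosen from

$$\mathcal F_{ad}=\{f\in L^2(Q)\mid f(x,t)\in F\text{ a.e.}\},$$

with $F$ a compact interval, so as to minimize

$$J(u,\varphi,f)=\int_Q\tfrac\alpha2(u-u_d)^2+\tfrac\beta2(\varphi-\varphi_d)^2+\tfrac\gamma2f^2\,dx\,dt.\tag{1.3}$$

Heinkenschloss and Tröltzsch [12], following Alt [1], proved local quadratic convergence of the method for $\gamma>0$ under a second order sufficient condition. They also recall from [15] that the optimal control is unique for small $T$. This suggests a question. *When there is only one solution to find, does the method need a good initial guess at all? For general data, how much of the step has to be damped?*

A short horizon alone does not settle the matter. The iterates violate (1.1), so they do not inherit its a priori bounds. Indeed, for a suitable smooth $g$ of cubic growth they can blow up on every time interval (Proposition 7.2).

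The answer rests on the polynomial form of $g$, which serves in [12] to remove the two–norm discrepancy. For every $\theta\in(2/3,1)$ we show that the iterates obey

$$\|\varphi_k\|_{L^\infty}\le C_\theta\big(1+\theta^k\|\varphi_0\|_{L^\infty}\big),\tag{1.4}$$

whichever admissible controls the subproblems return. Under assumptions (A1)–(A4) below, and for bounded $\varphi_0$, this leads to four results.

1. States and multipliers enter a bounded set that does not depend on the starting point (Theorem 4.2).
2. If $T\le T_0$ or $\gamma\ge\gamma_0$, the undamped method converges from every starting point to the unique solution, ultimately quadratically. Any stationary point of each subproblem may be used. The number $T_0$ does not depend on $\gamma\ge0$ (Theorem 6.1).
3. For some large targets, the undamped method with globally solved subproblems converges from no starting point (Proposition 7.1).
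4. For any $T$ and $\gamma\ge0$, a fixed cubic penalty of finite rank, together with descent in the subproblem, drives the optimality residual to zero from every starting point. Its rank and weight do not depend on $\gamma$ or on the starting point (Theorem 6.2).

No merit function, line search, or nonlinear state solve is used. We do not compute $T_0$, $\gamma_0$, the rank, or the weight, and our constants are not uniform in $\xi$ and $\tau$.

The theory of full step SQP methods in optimal control has grown considerably since [12]; see [7, 16, 23] and the review in [11]. Those results are local. Global convergence is usually obtained from trust regions, line searches, or adaptive regularization, as in [10, 13, 14, 21], and bounds along the iteration are typically among the hypotheses. Here such bounds are proved. We know of no earlier theorem giving convergence of the undamped method from arbitrary infeasible starting points for a control problem of this type.

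Several ideas are borrowed. Newton's method for initial value problems is known to converge globally for convex nonlinearities [18] and for nonlinearities with bounded derivative [19]. Our $g$ is of neither kind. Exponentially weighted norms go back to [4]. Cubic regularization and the rate $\epsilon^{-3/2}$ are taken from [22]. Its subspace variants [3, 6] confine the step to a subspace, whereas here the step is unrestricted and only the penalty has finite rank. Feedback through finitely many modes is familiar for dissipative equations [2]. Estimates for state iterates that lag behind the controls are used for first order methods in [17].

Section 2 collects estimates for the linearized state equation, and Section 3 gives the optimality conditions. Section 4 defines the method and bounds its iterates. Section 5 derives a local estimate from a perturbed quadratic problem. The convergence theorems are proved in Section 6. Section 7 contains the counterexamples, and the appendix proves the linear estimates.

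The following assumptions hold throughout, except where Section 7 says otherwise.

**(A1)** $\Omega\subset\mathbb R^n$, $n=2,3$, is a bounded $C^2$ domain, and $0<T\le\overline T$, where $\overline T$ is arbitrary but fixed.

**(A2)** $\kappa,\xi,\ell,\tau,\alpha,\beta>0$ and $\gamma\ge0$. Moreover, $a,b,c\in L^\infty(\Omega\times(0,\overline T))$ and $c\ge\underline c>0$.

**(A3)** $u_I,\varphi_I\in W^2_\infty(\Omega)$ have vanishing normal derivatives, and $u_d,\varphi_d\in L^2(\Omega\times(0,\overline T))$.

**(A4)** $F$ is a nonempty compact interval.

By the *data* we mean all these quantities except $T$ and $\gamma$. Unless stated otherwise, $C$ is a generic constant depending only on the data and on the Lebesgue exponents involved.

We write $\|\cdot\|_q$ for the norm of $L^q(Q)$, $\langle\cdot,\cdot\rangle$ for the scalar product of $L^2(Q)$, and $W_q=W^{2,1}_q(Q)$. For $\omega\ge1$ we use the equivalent norms

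$$\|y\|_{q,\omega}=\|e^{-\omega t}y\|_q,\qquad \|y\|^*_{q,\omega}=\|e^{-\omega(T-t)}y\|_q .$$

As in [12], $v=(u,\varphi,f)$, the multipliers are $(p,\psi)$, and the subscripts $c,+,*$ mark the current iterate, the new iterate, and a stationary point.

## 2 The State Equation and Its Linearization

The following result is from [15]; see also [12, Theorems 2.1, 2.3].

**Theorem 2.1** *For $f\in\mathcal F_{ad}$ the system (1.1), (1.2) has a unique solution, and $u,\varphi\in W_q$ for all $q\in[2,\infty)$. An optimal control exists.*

We also use that the imbeddings $W_2\subset L^6(Q)$ and $W_5\subset C(\overline Q)$ are compact; see [12, Theorem 2.2] and [20, Lemma II.3.3].

Set

$$H=\partial_t-\kappa\Delta,\quad L=\tau\partial_t-\xi^2\Delta,\quad H^*=-\partial_t-\kappa\Delta,\quad L^*=-\tau\partial_t-\xi^2\Delta .$$

Inverses are taken with homogeneous Neumann conditions and zero initial values, or zero final values for the starred operators. They preserve positivity. Maximal regularity [9] gives

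$$\|H^{-1}y\|_{W_q}+\|L^{-1}y\|_{W_q}\le C\|y\|_q,\qquad 2\le q<\infty.\tag{2.1}$$

In particular, $K=\partial_tH^{-1}$ and $K^*=-\partial_t(H^*)^{-1}$ are bounded on $L^q(Q)$.

On bounded time intervals the Neumann heat semigroup maps $L^q(\Omega)$ to $L^r(\Omega)$, $q\le r$, with norm at most $Ct^{-\frac n2(1/q-1/r)}$; see [8]. Young's convolution inequality therefore yields

$$\|H^{-1}y\|_{r,\omega}+\|L^{-1}y\|_{r,\omega}\le C\omega^{-\nu}\|y\|_{q,\omega}\tag{2.2}$$

for each of the triples

$$(q,r,\nu)=(q,q,1)\ \ (2\le q<\infty),\qquad(2,6,\tfrac16),\qquad(5,\infty,\tfrac12).\tag{2.3}$$

The starred operators obey the same estimates in the starred norms. For $T\le1$, the choice $\omega=1/T$ gives unweighted estimates with the factor $T^\nu$.

By (A2) there is a constant $\overline m\ge0$ with $g'(z)\le\overline m$ for all $z$, a.e. in $Q$. Let $m\in L^\infty(Q)$ with $m\le\overline m$, and put $G_m=(L-m)^{-1}$. The weak maximum principle gives

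$$|G_my|\le e^{\overline m\overline T/\tau}L^{-1}|y|,\tag{2.4}$$

$$|y|\le(\tau\omega-m)e^{\omega t}\quad\Longrightarrow\quad|G_my|\le e^{\omega t}.\tag{2.5}$$

Consider the auxiliary systems

$$Hu+\tfrac\ell2\varphi_t=y_1,\qquad L\varphi-m\varphi-2u=y_2,\tag{2.6}$$

$$H^*p-2\psi=y_3,\qquad L^*\psi-\tfrac\ell2p_t-m\psi=y_4,\tag{2.7}$$

with homogeneous Neumann conditions and zero initial and final values, respectively. The first equation in (2.6) is equivalent to

$$u=H^{-1}y_1-\tfrac\ell2K\varphi,\tag{2.8}$$

and integration by parts gives

$$\langle y_3,u\rangle+\langle y_4,\varphi\rangle=\langle p,y_1\rangle+\langle\psi,y_2\rangle.\tag{2.9}$$

Controls will be measured in the weak norms

$$[f]_1=\|H^{-1}f\|_2,\qquad[f]_2=\|L^{-1}H^{-1}f\|_6 .$$

They satisfy $[f]_2\le C[f]_1\le C\|f\|_2$.

**Theorem 2.2** *Let $m\in L^\infty(Q)$, $m\le\overline m$, and $y_i\in L^q(Q)$, $2\le q<\infty$. Then (2.6) and (2.7) have unique solutions in $W_q\times W_q$.*

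(i) *For each triple in (2.3) there are $\omega_0$ and $C$, independent of $m$, such that for $\omega\ge\omega_0$*

$$\|\varphi\|_{r,\omega}\le(1+C\omega^{-1/2})\,\|G_m(2H^{-1}y_1+y_2)\|_{r,\omega},\tag{2.10}$$

$$\|\varphi\|_{r,\omega}\le C\omega^{-\nu}\big(\|H^{-1}y_1\|_{q,\omega}+\|y_2\|_{q,\omega}\big),\qquad \|\psi\|^*_{r,\omega}\le C\omega^{-\nu}\big(\|y_3\|^*_{q,\omega}+\|y_4\|^*_{q,\omega}\big).\tag{2.11}$$

(ii) *With $C$ depending also on a bound for $\|m\|_\infty$,*

$$\|u\|_{W_q}+\|\varphi\|_{W_q}\le C(\|y_1\|_q+\|y_2\|_q),\qquad\|p\|_{W_q}+\|\psi\|_{W_q}\le C(\|y_3\|_q+\|y_4\|_q),$$

*and $\|\varphi\|_6\le C[y_1]_2$ if $y_2=0$.*

**Proof:** See the appendix. □

Part (i) needs no lower bound on $m$. This matters because $m=g'(\varphi_c)$ is very negative where the current iterate is large.

## 3 First and Second Order Optimality Conditions

We call $(v_*,p_*,\psi_*)$ a *stationary point* if $f_*\in\mathcal F_{ad}$, $(u_*,\varphi_*)$ is its state, $(p_*,\psi_*)$ solves (2.7) with

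$$m=g'(\varphi_*),\qquad y_3=\alpha(u_*-u_d),\qquad y_4=\beta(\varphi_*-\varphi_d),$$

and

$$\langle p_*+\gamma f_*,f-f_*\rangle\ge0\qquad\forall f\in\mathcal F_{ad}.\tag{3.1}$$

Every optimal control gives a stationary point; see [15] and [12, Section 3].

The Hessian of the Lagrangian is

$$B_*[v]=\alpha\|u\|_2^2+\beta\|\varphi\|_2^2+\gamma\|f\|_2^2+\langle\psi_*g''(\varphi_*),\varphi^2\rangle .$$

The *second order sufficient condition* asks for $\sigma>0$ such that

$$B_*[v]\ge\sigma\big(\|u\|_2^2+\gamma\|f\|_2^2\big)\tag{3.2}$$

whenever $(u,\varphi)$ solves (2.6) with $m=g'(\varphi_*)$, $y_1=f\in L^2(Q)$, $y_2=0$. For $\gamma>0$ this is equivalent to condition (3.11) of [12]. It can also hold for $\gamma=0$, because the control reaches $\varphi$ only through the temperature, which the objective penalizes.

## 4 The Lagrange–SQP–Newton Method

Fix an orthonormal basis $\chi_1,\chi_2,\dots$ of $L^2(Q)$ consisting of bounded functions. For $N\in\mathbb N$ let

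$$\Pi f=\big(\langle H^{-1}f,\chi_j\rangle\big)_{j=1}^N\in\mathbb R^N,\qquad\text{so that }|\Pi f|\le[f]_1 .$$

Let $\rho\ge0$. Given $\varphi_c\in L^\infty(Q)$, $\psi_c\in L^2(Q)$, and $f_c\in\mathcal F_{ad}$, the subproblem is

$$\text{Minimize }\ q_c(v)+\tfrac\rho3|\Pi(f-f_c)|^3,\qquad q_c(v)=J(v)+\tfrac12\langle\psi_cg''(\varphi_c),(\varphi-\varphi_c)^2\rangle,\tag{4.1}$$

subject to $f\in\mathcal F_{ad}$, (1.2), and

$$Hu+\tfrac\ell2\varphi_t=f,\qquad L\varphi=g(\varphi_c)+g'(\varphi_c)(\varphi-\varphi_c)+2u.\tag{4.2}$$

For $\rho=0$ this is the subproblem of [12], up to a constant in the objective. We then call the method *undamped*.

By Theorem 2.2, each $f\in\mathcal F_{ad}$ determines one feasible point $v_c(f)$, whose states lie in $W_q$ for all $q<\infty$. The objective is weakly lower semicontinuous in $f$, since $W_2\subset L^6(Q)$ is compact. Hence a global minimizer exists.

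At a local minimizer $v_+=v_c(f_+)$, let $(p_+,\psi_+)$ solve (2.7) with

$$m=g'(\varphi_c),\quad y_3=\alpha(u_+-u_d),\quad y_4=\beta(\varphi_+-\varphi_d)+\psi_cg''(\varphi_c)(\varphi_+-\varphi_c).\tag{4.3}$$

By (2.9), the gradient of $f\mapsto q_c(v_c(f))$ at $f_+$ is $p_++\gamma f_+$. With $s=f_+-f_c$ we thus have

$$\langle p_++\gamma f_+,f-f_+\rangle+\rho\,|\Pi s|\,\Pi s\cdot\Pi(f-f_+)\ge0\qquad\forall f\in\mathcal F_{ad}.\tag{4.4}$$

A *step* is any feasible $v_+$, together with $(p_+,\psi_+)$, that satisfies (4.3) and (4.4). It is a *descent step* if also

$$q_c(v_+)+\tfrac\rho3|\Pi s|^3\le q_c(v_c(f_c)).\tag{4.5}$$

Global minimizers give descent steps.

An *SQP sequence* is a sequence of steps, with fixed $N$ and $\rho$, from a *starting point*

$$\varphi_0\in L^\infty(Q),\qquad\psi_0\in L^2(Q),\qquad f_0\in\mathcal F_{ad}.$$

We put $R=2+\|\varphi_0\|_\infty+\|\psi_0\|_2$. Stationary points generate constant SQP sequences.

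**Lemma 4.1** *Let $\bar f\in\mathcal F_{ad}$ have the state $(\bar u,\bar\varphi)$, and let $\theta\in(2/3,1)$. There are $\omega$ and $C$, depending only on the data, $\theta$, and a bound for $\|\bar\varphi\|_\infty$, such that for all $\varphi_c\in L^\infty(Q)$ and $f\in\mathcal F_{ad}$ the solution of (4.2), (1.2) satisfies*

$$\|\varphi-\bar\varphi\|_{\infty,\omega}\le\theta\,\|\varphi_c-\bar\varphi\|_{\infty,\omega}+C\|f-\bar f\|_5 .$$

For $f=\bar f$ this says that Newton's method for (1.1) converges from every bounded initial guess, on every time interval.

**Proof:** The difference $(u-\bar u,\varphi-\bar\varphi)$ solves (2.6) with $m=g'(\varphi_c)$, $y_1=f-\bar f$, and

$$y_2=g(\varphi_c)+g'(\varphi_c)(\bar\varphi-\varphi_c)-g(\bar\varphi)=(\varphi_c-\bar\varphi)^2\big(c(2\varphi_c+\bar\varphi)-b\big).$$

For all $z\in\mathbb R$,

$$|z-\bar\varphi|\,|c(2z+\bar\varphi)-b|\le2cz^2+C(1+|z|),\qquad-g'(z)\ge3cz^2-C(1+|z|).$$

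Fix $\theta'\in(2/3,\theta)$. Since $(3\theta'-2)\underline c>0$, all sufficiently large $\omega$ satisfy

$$|z-\bar\varphi|\,|c(2z+\bar\varphi)-b|\le\theta'\big(\tau\omega-g'(z)\big)\qquad\forall z\in\mathbb R .$$

Consequently

$$|y_2|\le\theta'\|\varphi_c-\bar\varphi\|_{\infty,\omega}(\tau\omega-m)e^{\omega t},$$

and (2.5) gives $\|G_my_2\|_{\infty,\omega}\le\theta'\|\varphi_c-\bar\varphi\|_{\infty,\omega}$. By (2.2) and (2.4), $\|G_mH^{-1}y_1\|_{\infty,\omega}\le C\|y_1\|_5$. Now apply (2.10), with $\omega$ so large that $(1+C\omega^{-1/2})\theta'\le\theta$. □

**Theorem 4.2** *Let (A1)–(A4) hold. For all $N$ and $\rho\ge0$, every SQP sequence satisfies (1.4). There are $M$ and $C$, depending only on the data, such that*

$$\|u_k\|_{W_5}+\|\varphi_k\|_{W_5}+\|p_k\|_{W_2}+\|\psi_k\|_{W_2}+\|\varphi_k\|_\infty+\|\psi_k\|_6\le M\tag{4.6}$$

*for all $k\ge k_0:=\lceil C(\log R)^2\rceil$. Every stationary point satisfies (4.6).*

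**Proof:** Take a constant control $\bar f\in F$ and its state on $(0,\overline T)$. Iterating Lemma 4.1 and using (A4) gives (1.4).

Put $Z_k=1+\|\varphi_k\|_\infty+\|\varphi_{k+1}\|_\infty$. With $\theta=3/4$ we obtain $Z_k\le CR$ for all $k$, and $Z_k\le C$ for $k\ge k'=\lceil\log R/\log(4/3)\rceil$. Applying (2.8) to $u_{k+1}-\bar u$ shows that $\|u_{k+1}\|_2\le CZ_k$. Hence (4.3) and (2.11) imply

$$\|\psi_{k+1}\|^*_{2,\omega}\le\frac C\omega\big(Z_k+Z_k^2\|\psi_k\|^*_{2,\omega}\big)\qquad\forall\omega\ge\omega_0 .$$

For $k<k'$ we use this with $\omega=\omega_0$ and find

$$\|\psi_{k'}\|_2\le CR\,(CR^2)^{k'}\le\exp\big(C(\log R)^2\big).$$

For $k\ge k'$ we choose $\omega$, depending only on the data, so that

$$\|\psi_{k+1}\|^*_{2,\omega}\le\tfrac12\|\psi_k\|^*_{2,\omega}+C .$$

After $C(\log R)^2$ further steps, $\|\psi_k\|_2\le C$. Theorem 2.2, applied to $(u_{k+1}-\bar u,\varphi_{k+1}-\bar\varphi)$ and to (4.3), now gives (4.6). Constant sequences yield the last assertion. □

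**Lemma 4.3** *Consider two steps whose current and new iterates all satisfy (4.6), and let $\delta$ denote differences between them. There are $\omega$ and $C$, depending only on the data, such that*

$$\begin{aligned}
\|\delta\varphi_+\|_{6,\omega}&\le\tfrac12\|\delta\varphi_c\|_{6,\omega}+C[\delta f_+]_2,\\
\|\delta u_+\|_2&\le[\delta f_+]_1+C\|\delta\varphi_+\|_6,\\
\|\delta\psi_+\|^*_{6,\omega}&\le\tfrac12\|\delta\psi_c\|^*_{6,\omega}+C\big(\|\delta\varphi_c\|_6+\|\delta\varphi_+\|_6+\|\delta u_+\|_2\big).
\end{aligned}$$

**Proof:** Mark the second step by primes. The differences solve (2.6) and (2.7) with $m=g'(\varphi_c)$, $y_1=\delta f_+$, $y_3=\alpha\,\delta u_+$, and

$$|y_2|\le C|\delta\varphi_c|,\qquad|y_4|\le C|\delta\psi_c|+C(1+|\psi_c'|+|\psi_+'|)(|\delta\varphi_c|+|\delta\varphi_+|).$$

Estimate the contribution of $y_1$ by Theorem 2.2(ii). Estimate the others by Hölder's inequality and (2.11) with the triple $(2,6,\frac16)$. For large $\omega$ this gives the first and third inequalities. The second follows from (2.8). □

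For an SQP sequence set $s_k=f_{k+1}-f_k$, $d_k=\varphi_{k+1}-\varphi_k$, and

$$A_k=[s_k]_1,\qquad S_k=[s_k]_2,\qquad X_k=\|d_k\|_6,\qquad Y_k=\|\psi_{k+1}-\psi_k\|_6 .$$

These four numbers are bounded by $C$ for $k\ge k_0$.

For $k\ge1$ the iterate satisfies the optimality system up to the residuals

$$\begin{aligned}
r_k&=L\varphi_k-g(\varphi_k)-2u_k,\\
r_k'&=L^*\psi_k-\tfrac\ell2\partial_tp_k-g'(\varphi_k)\psi_k-\beta(\varphi_k-\varphi_d),\\
r_k''&=\sup_{f\in\mathcal F_{ad}}\langle p_k+\gamma f_k,f_k-f\rangle\ \ge0 .
\end{aligned}$$

It is stationary exactly when $\operatorname{res}_k:=\|r_k\|_2+\|r_k'\|_2+r_k''$ vanishes. From (4.2) and (4.3),

$$r_{k+1}=-\tfrac12g''(\varphi_k)d_k^2+c\,d_k^3,\qquad r'_{k+1}=-(\psi_{k+1}-\psi_k)g''(\varphi_k)d_k+3c\,\psi_{k+1}d_k^2.\tag{4.7}$$

Together with (4.4) and (4.6), this gives for $k\ge k_0$

$$\|r_{k+1}\|_2\le CX_k^2,\qquad\|r'_{k+1}\|_2\le CX_k(X_k+Y_k),\qquad r''_{k+1}\le C\rho A_k^2.\tag{4.8}$$

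An *accumulation point* is a weak limit of a subsequence of $(u_k,\varphi_k,f_k,p_k,\psi_k)$ in $W_5^2\times L^2(Q)\times W_2^2$. Every subsequence has one, by (4.6). Along the convergent subsequence, $u_k,\varphi_k$ converge uniformly and $p_k,\psi_k$ converge in $L^6(Q)$.

**Lemma 4.4** *Every SQP sequence satisfies*

$$\sum X_k^3\le C+C\sum S_k^3,\qquad\sum(X_k^3+Y_k^3)\le C+C\sum A_k^3,\tag{4.9}$$

*where all sums run from $k_0$ to the same arbitrary index. If $A_k\to0$, then $X_k,Y_k,\operatorname{res}_k\to0$, and every accumulation point is stationary.*

**Proof:** Apply Lemma 4.3 to consecutive steps. For nonnegative numbers, $x_k\le\frac12x_{k-1}+\eta_k$ implies $x_k^3\le\frac12x_{k-1}^3+4\eta_k^3$. Summation gives (4.9). The same recursions show that $A_k\to0$ forces $X_k,Y_k\to0$, and then $\operatorname{res}_k\to0$ by (4.8).

The state and adjoint equations therefore pass to the limit along a convergent subsequence. So does the inequality $\langle p_k+\gamma f_k,f_k-f\rangle\le r''_k$, by weak lower semicontinuity of the norm. □

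## 5 A Perturbed Quadratic Problem

Following [1, 12], we regard a step as the solution of a perturbed quadratic problem at a stationary point. We need constants that are independent of $T$ and $\gamma$. Put

$$E_k=\|u_k-u_*\|_2+\|\varphi_k-\varphi_*\|_6+\|\psi_k-\psi_*\|_6 .$$

By (2.8), $[f_k-f_*]_1\le CE_k$ for $k\ge1$. Thus $E_k\to0$ implies $f_k\rightharpoonup f_*$ in $L^2(Q)$.

**Lemma 5.1** *Let $(v_*,p_*,\psi_*)$ be a stationary point satisfying (3.2). There are $\epsilon_*>0$ and $C_*\ge1$, depending only on the data, $\sigma$, and $\rho$, such that $C_*\epsilon_*\le\frac12$ and, for every SQP sequence,*

$$k\ge k_0,\quad E_k\le\epsilon_*\qquad\Longrightarrow\qquad E_{k+1}\le C_*E_k^2.\tag{5.1}$$

*If $\gamma>0$, then for these $k$ also*

$$\|f_{k+1}-f_*\|_\infty\le C'E_k^2,\tag{5.2}$$

*where $C'$ depends in addition on $\gamma$ and, if $\rho>0$, on $\chi_1,\dots,\chi_N$.*

**Proof:** In this proof $C$ may depend on $\sigma$ and $\rho$. Write $\delta v=v_{k+1}-v_*$, and define $\delta p,\delta\psi$ likewise. Put $e=\varphi_k-\varphi_*$ and

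$$U=\|\delta u\|_2+\sqrt\gamma\,\|\delta f\|_2,\qquad\varpi=E_k(E_k+E_{k+1}).$$

(i) The differences solve (2.6) and (2.7) with $m=g'(\varphi_*)$ and

$$y_1=\delta f,\quad y_2=\pi_s,\quad y_3=\alpha\,\delta u,\quad y_4=\beta\,\delta\varphi+\psi_*g''(\varphi_*)\delta\varphi+\pi_a,$$

where

$$\begin{aligned}
\pi_s={}&g(\varphi_k)-g(\varphi_*)-g'(\varphi_k)e+\big(g'(\varphi_k)-g'(\varphi_*)\big)\delta\varphi,\\
\pi_a={}&\big(g'(\varphi_k)-g'(\varphi_*)\big)\delta\psi+\psi_*\big(g'(\varphi_k)-g'(\varphi_*)-g''(\varphi_k)e\big)\\
&+\psi_*\big(g''(\varphi_k)-g''(\varphi_*)\big)\delta\varphi+(\psi_k-\psi_*)g''(\varphi_k)(\delta\varphi-e).
\end{aligned}$$

By (4.6) and Hölder's inequality, $\|\pi_s\|_2+\|\pi_a\|_2\le C\varpi$. Since $\delta\varphi=G_m(2\delta u+\pi_s)$, we can estimate $\delta\varphi$ by (2.2) and (2.4), then $\delta\psi$ by (2.11) and $\delta f$ by (2.8). This gives

$$\|\delta\varphi\|_6+\|\delta\psi\|_6+[\delta f]_1\le C(U+\varpi).\tag{5.3}$$

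(ii) Add (4.4) with $f=f_*$ and (3.1) with $f=f_{k+1}$. Put $\zeta=\Pi\delta f$ and $\zeta'=\Pi(f_k-f_*)$. The map $\zeta\mapsto|\zeta|\zeta$ is monotone, so

$$\langle\delta p+\gamma\,\delta f,\delta f\rangle\le-\rho|\zeta-\zeta'|(\zeta-\zeta')\cdot\zeta\le\rho|\zeta'|^2|\zeta|\le C\varpi(U+\varpi).$$

Now (2.9) and (5.3) yield

$$B_*[\delta v]=\langle\delta p+\gamma\,\delta f,\delta f\rangle+\langle\delta\psi,\pi_s\rangle-\langle\pi_a,\delta\varphi\rangle\le C\varpi(U+\varpi).$$

(iii) Let $(w_u,w_\varphi)$ solve (2.6) with $y_1=0$ and $y_2=\pi_s$, and put $w=(w_u,w_\varphi,0)$. Then $\|w_u\|_2+\|w_\varphi\|_6\le C\varpi$, and (3.2) applies to $\delta v-w$. Hence

$$B_*[\delta v]\ge\tfrac\sigma2U^2-C\varpi(U+\varpi).$$

With (ii) this gives $U\le C\varpi$. By (5.3), $E_{k+1}\le CE_k(E_k+E_{k+1})$, which implies (5.1) for small $\epsilon_*$.

(iv) Let $\gamma>0$. Then $\|\delta f\|_2\le C'E_k^2$, and (2.8) gives $\|\delta u\|_6\le C'E_k^2$. From $\delta p=(H^*)^{-1}(2\delta\psi+\alpha\,\delta u)$ and (2.2) we get $\|\delta p\|_\infty\le C'E_k^2$.

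Let $P_F$ be the projection onto $F$. Conditions (4.4) and (3.1) read

$$f_{k+1}=P_F\big(-\gamma^{-1}(p_{k+1}+\rho|\Pi s_k|\,\Pi^*\Pi s_k)\big),\qquad f_*=P_F(-\gamma^{-1}p_*).$$

The range of $\Pi^*$ is spanned by the bounded functions $(H^*)^{-1}\chi_j$, and $|\Pi s_k|\le CE_k$. This proves (5.2). □

Estimate (5.2) requires only square integrable targets, whereas the $L^\infty$ result of [12] assumes higher integrability.

## 6 Global Convergence of the SQP Method

We begin with the undamped method. Neither (4.5) nor a second order condition is assumed.

**Theorem 6.1** *Let (A1)–(A4) hold. There are $T_0,\gamma_0,C>0$, depending only on the data, with the following property. If $T\le T_0$ or $\gamma\ge\gamma_0$, there is exactly one stationary point. It is optimal and satisfies (3.2). Every undamped SQP sequence obeys*

$$E_{k+1}\le CE_k^2,\qquad E_k\le2^{-2^{k-k_1}}\qquad\text{for all }k\ge k_1:=\lceil C(\log R)^2\rceil .$$

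*The controls converge weakly in $L^2(Q)$. If $\gamma>0$, they converge in $L^\infty(Q)$ and satisfy (5.2) for $k\ge k_1$.*

**Proof:** Let $(v_*,p_*,\psi_*)$ come from an optimal control.

(i) Let $v$ be as in (3.2). By (4.6), $|\langle\psi_*g''(\varphi_*),\varphi^2\rangle|\le C\|\varphi\|_6^2$. We have $\|\varphi\|_6\le C\|f\|_2$. Since $\varphi=2G_mu$, we also have $\|\varphi\|_6\le CT^{1/6}\|u\|_2$ for $T\le1$.

Thus (3.2) holds with $\sigma=\frac12\min\{\alpha,1\}$ if $T$ is small or $\gamma$ is large. The corresponding $\epsilon_*$ in Lemma 5.1 depends only on the data.

(ii) Let $T\le1$ and $k\ge k_0$. From (4.6), (2.2), and (2.8),

$$\begin{aligned}
\|\varphi_k-\varphi_*\|_6&\le2M(|\Omega|T)^{1/6},\\
\|\psi_k-\psi_*\|_6&\le CT^{1/6}\|L^*(\psi_k-\psi_*)\|_2\le CT^{1/6},\\
\|u_k-u_*\|_2&\le C\big(\|f_k-f_*\|_2+\|\varphi_k-\varphi_*\|_2\big)\le CT^{1/2}.
\end{aligned}$$

Hence $E_{k_0}\le\epsilon_*$ if $T\le T_0$ and $T_0$ is small.

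(iii) Let $\gamma>0$. The projection formulas and (4.6) give $\|f_k-f_*\|_2\le2M/\gamma$ for $k\ge k_0$. Use Lemma 4.3 to compare each step with the constant step at the stationary point. Solving its three inequalities in order gives

$$E_{k_0+j}\le C\big((j+1)2^{-j}+\gamma^{-1}\big).$$

This is at most $\epsilon_*$ if $\gamma\ge\gamma_0$, for $\gamma_0$ and $j$ depending only on the data.

(iv) In both cases Lemma 5.1 applies from then on and gives the stated estimates. Applied to constant sequences, these show that there is no other stationary point. □

For general $T$ and $\gamma$ we damp finitely many directions.

**Theorem 6.2** *Let (A1)–(A4) hold. There are $N$ and $\rho_0$, depending only on the data, $T$, and the basis $(\chi_j)$, such that the following holds for all $\rho\ge\rho_0$, all $\gamma\ge0$, and every SQP sequence of descent steps.*

(i) *With $C_\rho$ depending only on the data and $\rho$,*

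$$\sum_{k>k_0}\operatorname{res}_k^{3/2}\le C_\rho(1+\gamma).$$

*In particular, at most $C(\log R)^2+C_\rho(1+\gamma)\epsilon^{-3/2}$ iterates have $\operatorname{res}_k>\epsilon$.*

(ii) *Accumulation points exist, and all of them are stationary.*

(iii) *If one accumulation point satisfies (3.2), then $E_k\to0$ for this point, and $E_{k+1}\le C_*E_k^2$ for all large $k$. If also $\gamma>0$, then (5.2) holds for all large $k$.*

**Proof:** In Steps 1 to 3 the constants are independent of $N$ and $\rho$. Let $k>k_0$. Write $q_k$ for the quadratic model at the $k$th iterate and $\tilde v_k$ for the feasible point of that subproblem with control $f_k$. Put

$$\Phi_k=J(v_k)-\langle\psi_k,r_k\rangle,\qquad D_k=q_k(\tilde v_k)-q_k(v_{k+1}).$$

Thus $\Phi_k$ is the value of the Lagrangian, and $|\Phi_k|\le C(1+\gamma)$.

*Step 1: The Lagrangian follows the model up to third order.* By (4.7),

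$$\Phi_{k+1}=q_k(v_{k+1})-\langle c\,\psi_k,d_k^3\rangle-\langle\psi_{k+1}-\psi_k,r_{k+1}\rangle\le q_k(v_{k+1})+CX_k^3+CY_kX_k^2 .$$

Next, $\tilde v_k-v_k=(w_u,w_\varphi,0)$, where $(w_u,w_\varphi)$ solves (2.6) with $m=g'(\varphi_k)$, $y_1=0$, $y_2=-r_k$. By (4.8),

$$\|w_u\|_2+\|w_\varphi\|_6\le CX_{k-1}^2 .$$

The pair $(p_k,\psi_k)$ solves (2.7) with the same $m$, with $y_3=\alpha(u_k-u_d)$, and with $y_4=\beta(\varphi_k-\varphi_d)+r_k'$. Hence (2.9) gives

$$\alpha\langle u_k-u_d,w_u\rangle+\beta\langle\varphi_k-\varphi_d,w_\varphi\rangle=-\langle\psi_k,r_k\rangle-\langle r_k',w_\varphi\rangle .$$

The left side is the linear part of $q_k(\tilde v_k)-J(v_k)$. The quadratic part is at most $CX_{k-1}^4$, and $\|r_k'\|_2\le CX_{k-1}$. Therefore $q_k(\tilde v_k)\le\Phi_k+CX_{k-1}^3$, and

$$D_k\le\Phi_k-\Phi_{k+1}+C\big(X_{k-1}^3+X_k^3+Y_kX_k^2\big).\tag{6.1}$$

*Step 2: Two lower bounds for $D_k$.* Let $z=v_{k+1}-\tilde v_k=(z_u,z_\varphi,s_k)$. Its state components solve (2.6) with $m=g'(\varphi_k)$, $y_1=s_k$, $y_2=0$. Theorem 2.2(ii) and (2.8) give

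$$\|z_\varphi\|_6\le CS_k,\qquad\|z_u\|_2\ge A_k-CS_k .$$

Let $B_k$ be the Hessian at $(\varphi_k,\psi_k)$. Expanding $q_k$ about $v_{k+1}$ yields

$$D_k=-\langle p_{k+1}+\gamma f_{k+1},s_k\rangle+\tfrac12B_k[z].$$

The first term is nonnegative by (4.4) with $f=f_k$. Moreover, $B_k[z]\ge\alpha\|z_u\|_2^2-C\|z_\varphi\|_6^2$. This and (4.5) give

$$D_k\ge\tfrac\alpha4A_k^2-C_1S_k^2,\qquad D_k\ge\tfrac\rho3|\Pi s_k|^3.\tag{6.2}$$

*Step 3: Summation.* By (A4), $A_k\le C_2$ for some $C_2>0$. Put $c_0=\alpha/(8C_2)$. Sum (6.1) from $k_0+1$ to an arbitrary index, and use $Y_kX_k^2\le\eta Y_k^3+\eta^{-1/2}X_k^3$ together with (4.9). For small $\eta$ we obtain a constant $\Lambda$, depending only on the data, such that

$$\sum D_k\le C(1+\gamma)+\frac{c_0}2\sum A_k^3+\Lambda\sum S_k^3.\tag{6.3}$$

*Step 4: Choice of $N$ and $\rho_0$.* Choose $\varepsilon>0$ with

$$4C_1\varepsilon^2+8\Lambda C_2\varepsilon^3\le\alpha/8 .$$

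The operator $L^{-1}:L^2(Q)\to L^6(Q)$ is compact. Hence, for some $N$, its norm on the orthogonal complement of $\chi_1,\dots,\chi_N$ is at most $\varepsilon$. If $C_3$ is its norm on $L^2(Q)$, then

$$S_k\le\varepsilon A_k+C_3|\Pi s_k|.\tag{6.4}$$

Put $\rho_0=3(c_0\varepsilon^{-3}+8\Lambda)C_3^3$. We claim that for $\rho\ge\rho_0$

$$D_k\ge c_0A_k^3+\Lambda S_k^3.\tag{6.5}$$

If $S_k\le2\varepsilon A_k$, the first inequality in (6.2) gives

$$D_k-\Lambda S_k^3\ge\tfrac\alpha8A_k^2\ge c_0A_k^3 .$$

If $S_k>2\varepsilon A_k$, then (6.4) gives $S_k\le2C_3|\Pi s_k|$ and $A_k\le\varepsilon^{-1}C_3|\Pi s_k|$. In this case (6.5) follows from the second inequality in (6.2).

*Step 5: Conclusion.* Inequalities (6.3) and (6.5) imply $\sum_{k\ge k_0}A_k^3\le C(1+\gamma)$. Assertion (i) now follows from (4.8) and (4.9), and (ii) follows from Lemma 4.4. In case (iii), $E_k\to0$ along a subsequence. Hence $E_k\le\epsilon_*$ for some $k\ge k_0$, and Lemma 5.1 applies from then on. □

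## 7 The Role of the Hypotheses

We first show that damping cannot be omitted in general, and that $T_0$ must depend on the targets.

**Proposition 7.1** *Let $g(z)=az-cz^3$ with constants $a\in\mathbb R$ and $c>0$. Let $u_I=\varphi_I=0$ and $F=[-1,1]$. For every sufficiently small $T$ and all $\alpha,\beta>0$, $\gamma\ge0$, there are targets $u_d,\varphi_d$, constant in $x$ and affine in $t$, with the following property. In no undamped SQP sequence whose steps are global minimizers do the controls converge weakly in $L^2(Q)$.*

**Proof:** Put

$$p^\circ=\frac{c\,T^6}{14\tau^3}(T-t),\qquad\psi^\circ=-(T-t),$$

and for $\mu>0$ define the targets by

$$\alpha u_d=-\mu(H^*p^\circ-2\psi^\circ),\qquad\beta\varphi_d=-\mu\big(L^*\psi^\circ-\tfrac\ell2p^\circ_t-a\psi^\circ\big).$$

We show that all large $\mu$ have the stated property.

(i) Suppose that the controls of such a sequence converge weakly. Then $A_k\to0$, since $H^{-1}$ is compact on $L^2(Q)$. By Lemma 4.4, a subsequence and its shift by one index tend to the same stationary point.

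Compare each minimizer with the feasible point of its subproblem that has the control $f\equiv1$. The values at these comparison points converge along the subsequence, and $J$ is weakly lower semicontinuous. In the limit we obtain

$$\langle p_*+\gamma f_*,1-f_*\rangle+\tfrac12B_*[z]\ge0,\tag{7.1}$$

where $z=(z_u,z_\varphi,1-f_*)$ solves (2.6) with $m=g'(\varphi_*)$, $y_1=1-f_*$, $y_2=0$.

(ii) Suppose this happens for arbitrarily large $\mu$. By Lemma 4.1 and Theorem 2.2, the states are bounded in $W_5$ and the pairs $(p_*,\psi_*)/\mu$ are bounded in $W_2$, uniformly for $\mu\ge1$. Divide (3.1) and (7.1) by $\mu$ and pass to a weak limit $(u,\varphi,f,p,\psi)$. Then $(u,\varphi)$ is the state of $f$, and

$$\langle p,f'-f\rangle\ge0\quad\forall f'\in\mathcal F_{ad},\qquad\langle p,1-f\rangle+\tfrac12\langle\psi g''(\varphi),z_\varphi^2\rangle\ge0,\tag{7.2}$$

with $z$ now formed at $(\varphi,f)$. The pair $(\tilde p,\tilde\psi)=(p-p^\circ,\psi-\psi^\circ)$ solves (2.7) with

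$$m=g'(\varphi),\qquad y_3=0,\qquad y_4=3c(T-t)\varphi^2\ge0 .$$

From here on, constants do not depend on $T$, $\alpha$, $\beta$, $\gamma$, or the targets.

(iii) We show that $f\equiv-1$. The state solves (2.6) with $m=a-c\varphi^2$, $y_1=f$, $y_2=0$. Hence (2.2) and (2.11), with $\omega=1/T$, give $\|\varphi\|_\infty\le C$ and $\|\varphi\|_{10}\le CT^2$.

Work on $Q_\vartheta=\Omega\times(T-\vartheta,T)$ with $\omega=1/\vartheta$. In $L^5(Q_\vartheta)$ the function $y_4$ has norm at most $C\vartheta T^4$, so $\tilde\psi$ has norm at most $C\vartheta^2T^4$. Consequently

$$\tilde\psi-(L^*)^{-1}y_4=(L^*)^{-1}\big(g'(\varphi)\tilde\psi-\ell K^*\tilde\psi\big)$$

has norm at most $C\vartheta^3T^4$. Since $(L^*)^{-1}y_4\ge0$, the continuous function $\tilde p=2(H^*)^{-1}\tilde\psi$ satisfies $\tilde p\ge-C\vartheta^{7/2}T^4$ on $\overline{Q_\vartheta}$. Taking $\vartheta=T-t$ gives

$$p(x,t)\ge(T-t)\,T^6\Big(\frac c{14\tau^3}-CT^{1/2}\Big)>0$$

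for $t<T$ and small $T$. The first inequality in (7.2) forces $f\equiv-1$.

(iv) Now $\varphi$ and $z_\varphi$ are constant in $x$ and solve

$$\tau\varphi'=(a-\ell)\varphi-c\varphi^3-2t,\qquad\tau z_\varphi'=(g'(\varphi)-\ell)z_\varphi+4t$$

with zero initial values. Thus $\varphi=-t^2/\tau+O(t^3)$ and $z_\varphi=2t^2/\tau+O(t^3)$.

By (2.9), $\langle\tilde p,2\rangle=\langle y_4,z_\varphi\rangle$. Also $\|\tilde\psi\|_5\le CT^6$. The left side of the second inequality in (7.2), divided by $|\Omega|$, is therefore

$$\frac{c\,T^8}{14\tau^3}+\frac c{\tau^3}\int_0^T(T-t)(6t^6-12t^6)\,dt+O(T^9)=-\frac{c\,T^8}{28\tau^3}+O(T^9).$$

This is negative for small $T$, a contradiction. □

The polynomial form of $g$ cannot be replaced by a growth condition.

**Proposition 7.2** *Let $F=\{0\}$ and $u_I=\varphi_I=0$. There is a smooth odd function $g$, equal to $\frac12(z-z^3)$ on $[-2,2]$ and decreasing and comparable to $-z^3$ on $[2,\infty)$, with the following property. For every $T>0$ there is a constant $\varphi_0$ such that the iterates defined by (4.2) satisfy $\|\varphi_k\|_\infty\to\infty$.*

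**Proof:** Let $z_j=4^j$ and $I_j=[\frac12z_j,\frac32z_j]$. For large $j$ put

$$g(z)=\ell z-z_j^2(z+z_{j+1}),\qquad z\in I_j .$$

Interpolate so that $g$ has the stated properties and $|g'(z)|\le C(1+z^2)$.

For constant $\varphi_0$ the iterates are constant in $x$, and $u_{k+1}=-\frac\ell2\varphi_{k+1}$. Hence

$$\tau\varphi_{k+1}'=g(\varphi_k)+g'(\varphi_k)(\varphi_{k+1}-\varphi_k)-\ell\varphi_{k+1},\qquad\varphi_{k+1}(0)=0 .$$

Since $g'$ is bounded above, $M_k=2+\|\varphi_k\|_\infty$ obeys $M_{k+1}\le CM_k^3$. For $\varphi_0=z_i$ this gives $\log M_k\le Ci\,3^k$.

At times when $\pm\varphi_k\in I_j$, the equation becomes $\tau\varphi_{k+1}'=-z_j^2(\varphi_{k+1}\pm z_{j+1})$. Define

$$t_0=0,\qquad t_{k+1}=t_k+\tau z_{i+k}^{-2}\log(4M_{k+1}).$$

Then $\sup_kt_k\le Ci\,16^{-i}<T$ for large $i$. Because $(M_{k+1}+z_{j+1})/(4M_{k+1})\le\frac12z_{j+1}$, induction shows that $(-1)^k\varphi_k(t)\in I_{i+k}$ on $[t_k,T]$. Thus $|\varphi_k(T)|\to\infty$. □

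**Remark 7.3** (i) Estimate (1.4) fails for $\theta<2/3$. Take $g(z)=az-cz^3$ with constant coefficients, $F=\{0\}$, zero initial values, and a constant $\varphi_0\to\infty$. The functions $\phi_k=\varphi_k/\varphi_0$ are bounded by (1.4) and satisfy

$$\tau\phi_{k+1}'=(a-\ell)\phi_{k+1}-3c\,\varphi_0^2\phi_k^2\big(\phi_{k+1}-\tfrac23\phi_k\big).$$

By induction, $\phi_k\to(2/3)^k$ locally uniformly on $(0,T]$. We do not know whether $(\log R)^2$ in Theorem 4.2 can be replaced by $\log R$.

(ii) Theorem 6.1 fails for unbounded $F$. Suppose, say, that $F$ is unbounded above. Choose a constant $\varphi_0$ with $g''(\varphi_0)\le-1$ and a large positive constant $\psi_0$. The control direction $s\equiv1$ has $z_\varphi\ne0$, so the Hessian is negative in this direction. The first undamped subproblem is then unbounded below, whatever $T$ and $\gamma$ are.

## 8 Appendix

**Proof of Theorem 2.2:** The operator $K$ is causal: $Ky$ on $\Omega\times(0,t')$ depends only on $y$ there. Hence its $L^q$ bound holds on each such cylinder with the same constant. For integrable $h\ge0$,

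$$\int_0^Te^{-q\omega t}h\,dt=e^{-q\omega T}\int_0^Th\,dt+q\omega\int_0^Te^{-q\omega t'}\int_0^{t'}h\,dt\,dt' .$$

Apply this to $\|Ky(t)\|_{L^q(\Omega)}^q$ and to $\|y(t)\|^q_{L^q(\Omega)}$. We obtain

$$\|Ky\|_{q,\omega}\le C\|y\|_{q,\omega},\qquad2\le q<\infty,\tag{8.1}$$

with $C$ independent of $\omega$. By (2.2), (2.4), and (8.1),

$$\|\ell G_mKy\|_{r,\omega}\le C\omega^{-1/2}\|y\|_{r,\omega},\qquad2\le r\le\infty.\tag{8.2}$$

For $r<\infty$ this uses the triple $(r,r,1)$. For $r=\infty$ it uses $(5,\infty,\frac12)$ and $\|y\|_{5,\omega}\le C\|y\|_{\infty,\omega}$.

If $\varphi\in W_q$ vanishes at $t=0$, then $H^{-1}\varphi_t=K\varphi$. Thus (2.6) is equivalent to (2.8) together with

$$\varphi+\ell G_mK\varphi=G_m(2H^{-1}y_1+y_2).$$

By (8.2), for large $\omega$ this equation has a unique solution, given by a Neumann series. The series yields (2.10), and then (2.2) and (2.4) give the first estimate in (2.11). The $W_q$ bounds follow by applying (2.1) to

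$$L\varphi=m\varphi-\ell K\varphi+2H^{-1}y_1+y_2,\qquad Hu=y_1-\tfrac\ell2\varphi_t .$$

If $y_2=0$, use the identity $G_my=L^{-1}y+G_m(mL^{-1}y)$ with $y=H^{-1}y_1$. Together with (2.10) it gives $\|\varphi\|_6\le C[y_1]_2$.

Finally, put $G_m^*=(L^*-m)^{-1}$. System (2.7) is equivalent to

$$p=(H^*)^{-1}(2\psi+y_3),\qquad\psi+\ell G_m^*K^*\psi=G_m^*\big(y_4-\tfrac\ell2K^*y_3\big).$$

After reversal of time, the same argument proves the assertions about $(p,\psi)$. □
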